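# Optimal Error Exponents for Best-Arm Identification under Fixed Budget with Multiple Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit has $K$ arms, exactly $M$ of which share the largest mean, and the learner knows $M$. Under fixed confidence, the characteristic time of this problem is the same as if the optimal arms were merged into one. We ask what the ties, and the knowledge of their number, are worth under a fixed budget $T$. For Gaussian or Bernoulli arms with maximal variance $\sigma^2$ and unknown smallest gap $\Delta$, the best guarantee of the form $\exp(-T\Delta^2/(2\sigma^2D)+o(T))$ on the error probability has
$$D=(1+o(1))\left(\frac KM+\frac{\ln\ln (K-M)}{\ln 2-1/2}\right)$$
as $K-M\to\infty$, uniformly in $M$. The iterated logarithm is the price of not knowing $\Delta$, and it dominates when a fixed fraction of the arms is optimal. We also determine, up to absolute constants, the price of adapting to all the gaps, and show that not knowing $M$ multiplies it by $\Theta(\ln\ln K)$ in the worst case.

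**Index Terms:** Multi-armed bandits, best-arm identification, fixed budget, error exponents.

## I. Introduction

In best-arm identification, a learner samples arms sequentially and then names one that it believes to have the largest mean. Under fixed confidence, the error probability is prescribed and the number of samples is minimized. Under a fixed budget the roles are exchanged, and performance is measured by the exponential rate at which the error probability decays.

Truong [1] studied the fixed-confidence problem when exactly $M$ arms are optimal and $M$ is known. This paper determines the minimax error exponent on the same class of instances.

### A. Motivation

The characteristic time $T^*(\mu)$ of [1] involves the optimal arms only through their total sampling weight. Adding further optimal arms therefore leaves it unchanged, because every suboptimal arm must still be ruled out. A learner with a fixed budget need not certify its answer, and should benefit from having more correct answers.

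A natural guess is that $M$ optimal arms among $K$ behave like one optimal arm among $K/M$. If half of the arms are optimal, the exponent should then be of order $\Delta^2$, however large $K$ is. The guess is right when $\Delta$ is known. When $\Delta$ is unknown, we show that it is wrong by a factor of order $\ln\ln K$, and we find the constant.

### B. Related Work

The fixed-confidence theory is due to Garivier and Kaufmann [2] for a unique optimum, and was extended to several correct answers by Degenne and Koolen [3] and to known $M$ in [1].

For a fixed budget and a unique optimum, Successive Rejects [4] and Sequential Halving [5] lose a factor $\ln K$ relative to the sum of inverse squared gaps. Carpentier and Locatelli [6] proved this loss necessary. Komiyama, Tsuchiya and Honda [7] gave variational descriptions of minimax exponents, and [8], [9] study obstructions to instance-wise optimality. For $M=1$, our leading constant agrees with the PAC constant of Hassidim, Kupfer and Singer [10].

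Katz-Samuels and Jamieson [11] showed that finding one of many good arms can be far cheaper than certifying it. The closest results to ours are those of de Heide et al. [12] and Zhao et al. [13]. For a reservoir with a fraction $p$ of optimal arms, [12] obtains error $O(\ln T)\exp(-cp\Delta^2T/\ln T)$ and a lower bound of order $\exp(-c'p\Delta^2T)$, and asks whether the logarithm is needed. The analysis of Sequential Halving in [13] gives, in our setting, an exponent of order
$$\frac{M\Delta^2}{K\ln^2(2M)\ln K},$$
as well as instance-dependent bounds that are tight up to polylogarithmic factors. Regret with several optimal arms is studied in [12], [14].

Grossman and Moshkovitz [15] and Gong and Sellke [16] consider infinite reservoirs with a prescribed target mean and tolerance but no gap. There the optimal error is $\exp(-\Theta(T/\ln^2T))$. We borrow from [16] the idea of an adversary who lowers an arm's apparent mean with the logarithm of its number of pulls. Staying with an arm until its average crosses a threshold is a device from [15]–[17]. Our lower bound adds an average over the unknown gap, and our strategy matches this average by sweeping through the possible gaps.

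### C. Contributions

- **Sharp Minimax Exponent:** We prove the formula in the abstract, including both constants (Theorems 4 and 11).
- **Price of Adapting to All Gaps:** Relative to the instance-dependent complexity (1) below, the optimal loss is $\Theta\big(\ln(K/M)+\ln\ln(16(K-M))\big)$ for all $1\le M<K$ (Theorem 13). It has order $\ln K$ at $M=1$, order $\ln\ln K$ at $M=K/2$, and order $1$ at $M=K-1$.
- **Value of Knowing $M$:** Every strategy that is not told $M$ loses a further factor of order $\ln\ln K$ for some $M$, and one strategy never loses more (Theorem 14).

### D. Notations

We write $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$ and $\ln_+x=\ln\max(x,1)$. The probability simplex in $\mathbb R^K$ is $\Sigma_K$, and $w(U)=\sum_{a\in U}w_a$. The number of suboptimal arms is $N=K-M\ge1$. Unless stated otherwise, $o(1)$ refers to $N\to\infty$ and is uniform in $M$. The letters $c,C$ denote positive absolute constants.

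## II. One-Parameter Exponential Family

Rewards come from a known family with densities $\exp(\theta x-A(\theta))$, $\theta\in\mathbb R$, with respect to a fixed measure. We assume that $\ddot A>0$ and
$$\sigma^2:=\sup_\theta\ddot A(\theta)<\infty .$$
This covers Gaussian arms with variance $\sigma^2$, and Bernoulli arms with $\sigma^2=1/4$. The means form an open interval $\mathcal I$. Let $P_x$ be the member with mean $x$, and let $d(x,y)=D_{\rm KL}(P_x\|P_y)$. The following standard facts are proved in Appendix A.

**Lemma 1.**

(a) If $Y$ is the average of $n$ independent samples from $P_x$ and $0<\xi<1$, then
$$\mathbb E\exp\big(\xi n(Y-x)^2/(2\sigma^2)\big)\le(1-\xi)^{-1/2}.$$

(b) There are $x_k\in\mathcal I$ and $\eta_k>0$ with $[x_k-k\eta_k,x_k+k\eta_k]\subset\mathcal I$ such that, uniformly for $(u,v)$ in bounded sets,
$$\eta_k^{-2}\,d(x_k+\eta_ku,\;x_k+\eta_kv)\to\frac{(u-v)^2}{2\sigma^2}\qquad(k\to\infty).$$

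## III. Problem Setup

For $\mu\in\mathbb R^K$, let $\mu^\star=\max_a\mu_a$, $\Delta_a=\mu^\star-\mu_a$ and $\mathcal A^\star=\{a:\Delta_a=0\}$. Let $\Delta=\Delta(\mu)$ be the smallest positive gap. As in [1], $\mathcal S_M$ is the set of $\mu\in\mathcal I^K$ with $|\mathcal A^\star|=M$.

*a) Error Exponent.* A strategy $\pi$ specifies, for each $T$, a possibly randomized rule that makes at most $T$ adaptive pulls and recommends an arm $\hat a_T$. Its exponent is
$$\Gamma_\pi(\mu)=\liminf_{T\to\infty}-\frac1T\ln\mathbb P_\mu(\hat a_T\notin\mathcal A^\star).$$

*b) Two Benchmarks.* We compare the exponent with $\Delta^2$ and with $1/H(\mu)$, where
$$H(\mu)=\frac1{\Delta^2}+\frac1{|\mathcal A^\star|}\sum_{a\notin\mathcal A^\star}\frac1{\Delta_a^2}.\tag{1}$$
Complexities of this type appear in [11], [13]. Define
$$R_\pi(M)=\inf_{\mu\in\mathcal S_M}\frac{2\sigma^2\Gamma_\pi(\mu)}{\Delta(\mu)^2},\qquad r_\pi(M)=\inf_{\mu\in\mathcal S_M}2\sigma^2H(\mu)\Gamma_\pi(\mu).$$
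The optimal values for known $M$ are $R(K,M)=\sup_\pi R_\pi(M)$ and $r(K,M)=\sup_\pi r_\pi(M)$.

*c) Relation to Fixed Confidence.* For Gaussian arms, the formula in [1] becomes
$$T^*(\mu)^{-1}=\sup_{w\in\Sigma_K}\min_{a\notin\mathcal A^\star}\frac{w(\mathcal A^\star)\,w_a}{w(\mathcal A^\star)+w_a}\,\frac{\Delta_a^2}{2\sigma^2}.$$
Thus $T^*(\mu)$ lies between $2\sigma^2\sum_{a\notin\mathcal A^\star}\Delta_a^{-2}$ and four times that quantity. For the first bound, replace the fraction of weights by $w_a$. For the second, take $w(\mathcal A^\star)=1/2$ and $w_a\propto\Delta_a^{-2}$. Hence $H(\mu)$ is of order $\Delta^{-2}+T^*(\mu)/(\sigma^2M)$.

## IV. General Lower Bound

We use a change of measure in which the mean of an arm depends on how often it has been pulled. Related arguments appear in [7], [16]. The proof is in Appendix B.

**Lemma 2.** Let $\pi$ be a strategy and let $f_1,\dots,f_K:[0,1]\to\mathbb R$ be continuous. There exist $w\in\Sigma_K$ and $i\in[K]$ with the following property. For every $M$ and every $\lambda\in\mathbb R^K$ that has exactly $M$ maximal coordinates, none of which is $i$,
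$$R_\pi(M)\le \frac{J(\lambda)}{\Delta(\lambda)^2},\qquad r_\pi(M)\le H(\lambda)J(\lambda),$$
where
$$J(\lambda)=\sum_{a=1}^K\int_0^{w_a}(f_a(u)-\lambda_a)^2\,du .$$

**Definition 3.** Let $\rho(u)=\min(u,1-u)_+$, and put
$$\kappa=\int_0^1\rho(u)^2\,\frac{du}u=\ln2-\frac12,\qquad \Lambda(K,M)=\ln\frac KM+\ln\ln(16N).$$

The function $\rho$ is 1-Lipschitz, and $\Lambda\ge1$. For $g\ge0$, the number $z\rho(g/z)$ is the distance from $g$ to $\{0\}\cup[z,\infty)$, which is the set of gaps allowed when $\Delta\ge z$.

**Theorem 4.** Every strategy $\pi$ satisfies the following bounds.

(a) With an $o(1)$ term that does not depend on $\pi$,
$$R_\pi(M)\left(\frac KM+\frac{\ln\ln N}\kappa\right)\le1+o(1).$$

(b) With $q=\lfloor\log_2(K+1)\rfloor-1$,
$$\sum_{j=1}^q\ \max_{M<2^j}r_\pi(M)\le36 .$$

(c) $r_\pi(M)\le C/\Lambda(K,M)$ for all $1\le M<K$.

**Remark 5.** An algorithm for the reservoir model of [12] can be run on $K$ Bernoulli arms by drawing them uniformly with replacement. Taking $M=K/4$ and $K$ large in (a) shows that no algorithm has error $\exp(-cp\Delta^2T+o(T))$ on all reservoirs. So the factor $\ln T$ in the exponent of [12] cannot be replaced by a constant. We do not determine its correct order in $T$.

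*Proof of Theorem 4.* First apply Lemma 2 with all $f_a=0$. Let $\lambda$ be the indicator vector of the $M$ arms other than $i$ with the smallest weights. Then $J(\lambda)\le M/(K-1)$ and $H(\lambda)=K/M$, so
$$R_\pi(M)\le\frac M{K-1},\qquad r_\pi(M)\le2.\tag{2}$$

*Part (a).* If $M<\sqrt N$, then $K/M>\sqrt N$ and (2) suffices. Assume that $M\ge\sqrt N$ and that $N$ is large. Set
$$h=\lfloor N^{1/4}\rfloor,\qquad L=\ln\ln h=\ln\ln N-O(1).$$
Call the first $M+h$ arms *active*. Apply Lemma 2 with
$$f_a(u)=\begin{cases}-\ln_+(hu)&\text{if $a$ is active},\\-K\ln h&\text{otherwise}.\end{cases}$$
For active $a$, put $g_a=\ln_+(hw_a)$, and call $a$ *heavy* if $g_a>0$. There are at most $h-1$ heavy arms. Let $W$ be their total weight. We use two families of alternatives.

*First family.* Fix $z\in[L,\ln h]$. Form a set $B$ of exactly $h$ active arms as follows. Include all active arms with $g_a>z/2$, and include $i$ if it is active. This uses at most $h$ places. Fill the other places with the remaining active arms of smallest weight. At least $M$ active arms remain to choose from, so the fillers have total weight at most $h/M\le1/h$. Define
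$$\lambda_a=\begin{cases}-\max(g_a,z)&a\in B,\\0&a\text{ active},\ a\notin B,\\-K\ln h&a\text{ not active}.\end{cases}$$
Exactly $M$ coordinates are maximal, and $i$ is not one of them. Moreover, $\Delta(\lambda)\ge z$ and $H(\lambda)\le3/z^2$.

Every active arm satisfies $|\lambda_a+g_a|=z\rho(g_a/z)$, except possibly the members of $B$ with $g_a\le z/2$, for which $|\lambda_a+g_a|\le z$. These exceptions are the fillers and possibly $i$. In the latter case $w_i\le e^{z/2}/h\le h^{-1/2}$. Their total weight is therefore at most $2h^{-1/2}$.

For active $a$ and $0<u\le w_a$, we have $|f_a(u)+g_a|\le\ln(w_a/u)$. Also, $\int_0^{w_a}\ln^2(w_a/u)\,du=2w_a$. Inactive arms contribute nothing to $J$, so Minkowski's inequality gives
$$\frac{\sqrt{J(\lambda)}}z\le\frac{\sqrt2}{L}+\Big(\sum_{a\text{ heavy}}w_a\,\rho(g_a/z)^2+2h^{-1/2}\Big)^{1/2}.\tag{3}$$
For every $g>0$, we have $\int_0^\infty\rho(g/z)^2\,dz/z=\kappa$. The interval $[L,\ln h]$ has mass $L-\ln L$ under $dz/z$. Hence, for some $z$ in this interval, the sum in (3) is at most $\kappa W/(L-\ln L)$. For this $z$ we get $J(\lambda)/z^2\le(\kappa W+o(1))/L$, uniformly in $W\in[0,1]$. Therefore
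$$R_\pi(M)\,\frac L\kappa\le W+o(1),\qquad r_\pi(M)\le\frac{3\kappa+o(1)}L.\tag{4}$$

*Second family.* At least $K-h\ge M$ arms are neither heavy nor equal to $i$, and their total weight is at most $1-W$. Let $U$ consist of the $M$ lightest of them. Take $\lambda=z\mathbf 1_U$ and let $z\to\infty$. Then $J(\lambda)/z^2\to w(U)\le(1-W)M/(K-h)$, so
$$R_\pi(M)\,\frac{K-h}M\le1-W.\tag{5}$$
Adding (5) to the first inequality in (4) proves (a).

*Part (b).* This is a grouped version of the argument in [6]. Apply Lemma 2 with $f_a\equiv-a$. For $1\le j\le q$, let $G_j=\{2^j,\dots,2^{j+1}-1\}\subset[K]$. Given $M<2^j$, let $U$ consist of the $M$ lightest arms of $G_j\setminus\{i\}$. Then $w(U)\le2^{1-j}Mw(G_j)$. Put $\lambda_a=2^j$ on $U$ and $\lambda_a=-a$ elsewhere. We have
$$J(\lambda)\le9\cdot4^jw(U)\le18\cdot2^jMw(G_j)$$
and
$$H(\lambda)\le4^{-j}+\frac1M\sum_{a\ge1}(2^j+a)^{-2}\le\frac{2^{1-j}}M .$$
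Thus $r_\pi(M)\le36\,w(G_j)$. The sets $G_j$ are disjoint, which proves (b).

*Part (c).* At least $\log_2(K/M)-2$ indices $j\in[q]$ satisfy $2^j>M$. So (b) and (2) give $r_\pi(M)\le C/(1+\ln(K/M))$. This proves (c) when $N$ is bounded by an absolute constant or $M<\sqrt N$. In the remaining case, combine it with the second inequality in (4). ∎

## V. The Halve-and-Sweep Strategy

### A. Sampling Rule: Queries and Energy

We describe strategies through *plans*. A plan adaptively makes a bounded number of queries and then outputs an arm. A query consists of an arm $a$ and a duration $t>0$, and receives a real answer $y$. The plan has *length* at most $D$ if its durations sum to at most $D$ for every sequence of answers. The *error* of an answer is $|y-\mu_a|$, and the *energy* of a run is
$$\mathcal E=\sum_{\text{queries}}t\,(y-\mu_a)^2 .$$

**Lemma 6.** Consider a plan of length at most $D$ with at most $Q$ queries. For $T>Q$, answer each query $(a,t)$ by the average of $\lceil t(T-Q)/D\rceil$ fresh pulls of $a$. This defines a strategy $\pi$ that uses at most $T$ pulls. If the plan outputs an optimal arm of $\mu$ whenever $\mathcal E\le E$, then for all $\xi\in(0,1)$,
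$$\mathbb P_\mu(\hat a_T\notin\mathcal A^\star)\le(1-\xi)^{-Q/2}\exp\Big(-\frac{\xi(T-Q)E}{2\sigma^2D}\Big).\tag{6}$$
In particular, $2\sigma^2\Gamma_\pi(\mu)\ge E/D$.

*Proof.* Rounding adds at most one pull per query. Let query $j$ use $n_j$ pulls and have error $e_j$. By Lemma 1(a), the running product of the factors $(1-\xi)^{1/2}\exp(\xi n_je_j^2/(2\sigma^2))$ is a supermartingale. A wrong output implies $\sum_jn_je_j^2>(T-Q)E/D$, so Markov's inequality gives (6). Let $T\to\infty$ and then $\xi\to1$. ∎

The rest of the analysis is deterministic. Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1/10]$. The main plan takes as input nonempty sets of arms $S_1,\dots,S_\nu$, each of size at most $n$. Lemmas 7–9 are stated under the following hypothesis.

**(H)** The energy is at most $\Delta^2$, and in at least one input set a fraction at least $\alpha$ of the arms is optimal.

### B. Locating the Optimal Mean and the Gap

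**Step 1 (selection).** For each input set $S$, query each of its arms for duration $2/(\alpha\varepsilon^3|S|)$. Let $k_S=\lceil\alpha|S|/2\rceil$, and let $\ell_S$ be the $k_S$-th largest answer. Choose the set with the largest $\ell_S$ and call this value $\ell$. Let $P$ consist of the $k_S$ arms of that set with the largest answers, and put $m=|P|$.

**Lemma 7.** Under (H), $|\ell-\mu^\star|\le\varepsilon\Delta$, and $P$ contains at most $\varepsilon m$ suboptimal arms.

*Proof.* Call an answer wrong if its error exceeds $\varepsilon\Delta$. By the energy bound, each $S$ receives fewer than $\varepsilon\alpha|S|/2\le\varepsilon k_S$ wrong answers. Hence $\ell_S\le\mu^\star+\varepsilon\Delta$ for all $S$.

In the set provided by (H), more than $\alpha|S|/2$ optimal arms, and hence at least $k_S$, have answers that are not wrong. Thus $\ell\ge\mu^\star-\varepsilon\Delta$. A suboptimal arm in $P$ then has error at least $(1-\varepsilon)\Delta$, so its answer is wrong. ∎

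**Step 2 (halving).** Let $p=\lceil\log_2m\rceil$. Pad $P$ to size $2^p$ with dummy arms, which are never queried and always rank last. In round $j=1,\dots,p$ there are $m_j=2^{p-j+1}$ survivors. Query each real survivor for duration $1/(pm_j)$ and keep the better half. Let $b_1$ be the last survivor. This step has length at most $1$.

**Lemma 8.** Under (H), $\Delta_{b_1}\le\beta_1\Delta$, where $\beta_1=6\log_2(2n)$.

*Proof.* Let $E_j$ be the energy of round $j$, and put $e_j=\sqrt{8pE_j}$. Call an answer in that round accurate if its error is at most $e_j$. At most $m_j/8$ answers are inaccurate.

We claim that after round $j$, at least a quarter of the survivors are real arms with gap at most $2(e_1+\dots+e_j)$. For $j=0$ this follows from Lemma 7. Suppose it holds after round $j-1$. At least $m_j/8$ of the arms it provides have accurate answers in round $j$. There are two cases.

- All of them survive. They then make up at least a quarter of the $m_j/2$ survivors.
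- One of them is discarded. Then no dummy survives, and every survivor with an accurate answer has gap at most $2(e_1+\dots+e_j)$. There are at least $3m_j/8$ such survivors.

This proves the claim. By the Cauchy–Schwarz inequality, $\Delta_{b_1}\le2\sum_je_j\le2\sqrt8\,p\Delta\le\beta_1\Delta$. ∎

To *measure* an arm $b$, query it for duration $\varepsilon^{-2}$ and put $g=\ell-y$. Under (H), $|g-\Delta_b|\le2\varepsilon\Delta$. If $g\le0$, then $b$ is optimal under (H), and the plan outputs it at once. Moreover,
$$0<\Delta_b\le\beta\Delta\quad\Longrightarrow\quad\frac g{2\beta}\le\Delta\le2g.\tag{7}$$
So if halving returns a suboptimal arm, measuring that arm locates $\Delta$ within a factor $O(\ln n)$. This is the source of the iterated logarithm in the upper bound.

### C. Rejection Rule

The procedure $\mathrm{Walk}(v,\tau)$ goes through $P$ in a fixed order, using queries of duration $\tau/m$. After each query it computes the average of the current arm's answers in this walk.

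- If the average is below $v$, it rejects the arm and moves to the next one.
- Otherwise it returns the arm if the arm has received $\lceil\varepsilon m\rceil$ queries, and stays with it if not.

The walk *fails* if it has made $m$ queries without returning an arm. It never runs out of arms before this, and its length is at most $\tau$.

**Lemma 9.** Assume (H).

(a) A returned arm $a$ satisfies $\mu_a\ge v-\Delta/\sqrt{\varepsilon\tau}$.

(b) A failed walk has energy at least $(1-2\varepsilon)\,\tau\Delta^2\rho(x)^2$, where $x=(\mu^\star-v)/\Delta$.

*Proof.* By convexity, $k$ answers of arm $a$ with average $\bar y$ have energy at least $k(\tau/m)(\bar y-\mu_a)^2$. This gives (a).

For (b), we may assume $0<x<1$. An optimal arm rejected after $k$ queries contributes at least $k(\tau/m)x^2\Delta^2$. If a suboptimal arm $a$ is rejected after $k\ge2$ queries, its first $k-1$ answers have average at least $v\ge\mu_a+(1-x)\Delta$. It therefore contributes at least $(k-1)(\tau/m)(1-x)^2\Delta^2$.

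This count omits one query for each rejected suboptimal arm, hence at most $\varepsilon m$ queries by Lemma 7. It also omits fewer than $\varepsilon m$ queries to a final arm that was not rejected. At least $(1-2\varepsilon)m$ queries are counted, each at rate at least $(\tau/m)\rho(x)^2\Delta^2$. ∎

## VI. Choosing the Thresholds in the Rejection Rule

Lemma 9(b) is useful only when the threshold lies between $\mu^\star-\Delta$ and $\mu^\star$. We therefore sweep geometrically through the range given by (7). The walks are short and the grid is fine, so the energies of successive failures add up to a Riemann sum for $\kappa$. Put
$$\kappa_\varepsilon=(1-3\varepsilon)\int_0^1(\rho(u)-3\varepsilon)_+^2\,\frac{du}u,\qquad\tau_1=\frac\varepsilon{\kappa_\varepsilon},\qquad\beta_2=2+\frac1{\sqrt{\varepsilon\tau_1}} .$$
Then $\kappa_\varepsilon>0$, and $\kappa_\varepsilon\to\kappa$ as $\varepsilon\to0$ by monotone convergence.

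**Step 3 (sweep).** Measure $b_1$, obtaining $g_1$. Let
$$s_j=\frac{\varepsilon g_1}{2\beta_1}e^{j\varepsilon},\qquad0\le j\le\big\lceil\varepsilon^{-1}\ln(4\beta_1/\varepsilon)\big\rceil .$$
Run $\mathrm{Walk}(\ell-s_j,\tau_1)$ for increasing $j$ until an arm $b_2$ is returned. If all the walks fail, set $b_2=b_1$.

**Step 4 (refinement).** Measure $b_2$, obtaining $g_2$. Run $\mathrm{Walk}(\ell-2^{1-j}g_2,\,10/\varepsilon)$ for all $0\le j\le\lceil\log_2(8\beta_2)\rceil$.

**Step 5 (decision).** Query $b_1$, $b_2$ and every arm returned in Step 4 for duration $5$. Output the arm with the largest answer.

We call Steps 1–5 *Halve-and-Sweep*.

**Lemma 10.** Halve-and-Sweep outputs an optimal arm under (H). Its length is at most
$$\frac{\ln\ln(16n)}{\kappa_\varepsilon}+C_{\alpha,\varepsilon}\,\nu,$$
where $C_{\alpha,\varepsilon}$ depends only on $\alpha$ and $\varepsilon$.

*Proof.* The walks of Step 3 have total length at most $(\ln(4\beta_1/\varepsilon)+2\varepsilon)/\kappa_\varepsilon$, and $\ln\beta_1\le\ln\ln(16n)+C$. Step 1 has length $2\nu/(\alpha\varepsilon^3)$. Everything else has length bounded in terms of $\varepsilon$. This proves the length bound.

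Now assume (H). Errors in Step 5 are at most $\Delta/\sqrt5<\Delta/2$, so it suffices to show that one candidate is optimal. We may assume that $b_1$ and $b_2$ are both suboptimal.

*The sweep.* Let $u_j=s_j/\Delta$. By Lemma 8 and (7), $u_0\le\varepsilon$ and the last $u_j$ is at least $1$. Let $j^*$ be the first index with $u_{j^*}\ge1$, and put $x_j=(\mu^\star-\ell+s_j)/\Delta$. For $j<j^*$ and $u\in[u_j,u_{j+1}]$, Lemma 7 gives
$$|x_j-u|\le\varepsilon+(e^\varepsilon-1)\le3\varepsilon .$$
Each such interval has mass $\varepsilon$ under $du/u$, so
$$\varepsilon\rho(x_j)^2\ge\int_{u_j}^{u_{j+1}}(\rho(u)-3\varepsilon)_+^2\,\frac{du}u .$$
The intervals cover $[\varepsilon,1]$, outside of which the integrand vanishes. If all walks with $j<j^*$ failed, Lemma 9(b) would give
$$\mathcal E\ge(1-2\varepsilon)\,\tau_1\Delta^2\,\frac{\kappa_\varepsilon}{\varepsilon(1-3\varepsilon)}=\frac{1-2\varepsilon}{1-3\varepsilon}\,\Delta^2>\Delta^2 .$$
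So $b_2$ is returned by a walk with $s_j<\Delta$. Lemmas 7 and 9(a) give $\Delta_{b_2}\le\beta_2\Delta$.

*The refinement.* By (7), one of the numbers $2^{1-j}g_2$ in Step 4 lies in $(\Delta/4,\Delta/2]$. For that walk, $x\in[0.15,0.6]$ and $\tau\ge100$. Failure would require energy at least $0.8\cdot100\cdot0.15^2\Delta^2>\Delta^2$. The walk therefore returns an arm, whose gap is at most $(0.6+10^{-1/2})\Delta<\Delta$. This arm is optimal. ∎

## VII. Error Exponent Analysis

### A. The Minimax Exponent

**Theorem 11.** As $K-M\to\infty$, uniformly in $M$,
$$\frac1{R(K,M)}=(1+o(1))\left(\frac KM+\frac{\ln\ln(K-M)}{\ln2-1/2}\right).$$

**Remark 12.**

- If $\Delta$ is known, Steps 2–5 can be replaced by the single call $\mathrm{Walk}(\ell-\Delta/2,10/\varepsilon)$, by the last paragraph of the proof of Lemma 10. With $\varepsilon=1/10$, the plan below then has length $O(K/M)$. The iterated logarithm thus comes from adapting to $\Delta$.
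- Take Gaussian arms with $M=K/2$ and all positive gaps equal to $\Delta$. Then $1/T^*(\mu)\le\Delta^2/(\sigma^2K)$, while our strategy has exponent at least $(\kappa-o(1))\Delta^2/(2\sigma^2\ln\ln K)$.
- For fixed $\varepsilon$, the plan below makes $O(K\ln\ln(16K))$ queries, so (6) also gives a finite-budget guarantee.

*Proof of Theorem 11.* Theorem 4(a) gives the lower bound on $1/R(K,M)$. For the upper bound, fix $\varepsilon\in(0,1/10]$ and assume $\mathcal E\le\Delta^2$. We construct a set $S$ of at most $2N$ arms in which a fraction at least $\alpha=\varepsilon^3/3$ is optimal.

If $M\ge N$, take any $2N$ arms. At least half of them are optimal.

If $M<N$, query every arm for duration $1/((1-\varepsilon)^3M)$. Let $S$ consist of the $\min(K,\lceil2M/\varepsilon^2\rceil)$ arms with the largest answers, so that $|S|\le K\le2N$. Consider the level $\mu^\star-(1-\varepsilon)\Delta$. By the energy bound, at most $(1-\varepsilon)M$ optimal arms have answers at or below this level, and at most $M/\varepsilon^2$ suboptimal arms have answers above it. Hence at most $2M/\varepsilon^2$ answers lie above the level, and all the corresponding arms belong to $S$. At least $\varepsilon M$ of them are optimal, while $|S|\le3M/\varepsilon^2$.

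Now run Halve-and-Sweep on $S$. Lemmas 6 and 10 give
$$\frac1{R(K,M)}\le\frac K{(1-\varepsilon)^3M}+\frac{\ln\ln(32N)}{\kappa_\varepsilon}+C_{\alpha,\varepsilon}.$$
Divide by $K/M+(\ln\ln N)/\kappa$, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

### B. Instance-Dependent Exponents

**Theorem 13.** For all $1\le M<K$,
$$\frac c{\Lambda(K,M)}\le r(K,M)\le\frac C{\Lambda(K,M)} .$$

*Proof.* The right inequality is Theorem 4(c). For the left one, we define a plan $\Pi(M')$ that needs only an integer lower bound $1\le M'\le M$.

Start from $S_1=[K]$. While $|S_j|>16M'$, query each arm of $S_j$ for duration $64/|S_j|$, and let $S_{j+1}$ consist of the best $\lceil|S_j|/2\rceil$ arms. Then run Halve-and-Sweep on all the sets $S_j$, with $\alpha=1/32$ and $\varepsilon=1/10$. The length of $\Pi(M')$ is at most
$$C\big(\ln(K/M')+\ln\ln(16K)\big).\tag{8}$$

We claim that $\Pi(M')$ is correct on $\mu\in\mathcal S_M$ whenever $\mathcal E\le1/H(\mu)$. Consider a round with $k=|S_j|>16M$. Let $\gamma$ be the $\lceil k/4\rceil$-th smallest of all $K$ gaps, zeros included. At least $k/8$ suboptimal arms have gap at most $\gamma$, so $H(\mu)\ge k/(8M\gamma^2)$.

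Call an answer in this round wrong if its error is at least $\gamma/2$. A wrong answer has energy at least $16\gamma^2/k\ge2/(MH(\mu))$. All rounds with $|S_j|>16M$ together therefore contain at most $M/2$ wrong answers.

An optimal arm whose answer is not wrong can be matched or beaten only by arms with gap less than $\gamma$ or by arms with wrong answers. Counting the arm itself, there are fewer than $k/4+M/2<k/2$ of these, so it survives. Hence the first set $S_j$ of size at most $16M$ contains at least $M/2$ optimal arms. Since $1/H(\mu)\le\Delta^2$, hypothesis (H) holds, and Lemma 10 proves the claim.

If $M<N$, use $\Pi(M)$, whose length is at most $C\Lambda(K,M)$ because $K\le2N$. If $M\ge N$, run Halve-and-Sweep on any $2N$ arms, with $\alpha=1/2$ and $\varepsilon=1/10$. In both cases, apply Lemma 6 with $E=1/H(\mu)$. ∎

### C. The Value of Knowing the Number of Optimal Arms

A learner who is not told $M$ must use the same strategy on all the classes $\mathcal S_M$.

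**Theorem 14.** As $K\to\infty$,
$$\sup_\pi\ \min_{1\le M<K}\frac{r_\pi(M)}{r(K,M)}=\Theta\Big(\frac1{\ln\ln K}\Big).$$

*Proof.* Put $L=\ln\ln(16K)$ and $\psi_\pi=\min_M\Lambda(K,M)\,r_\pi(M)$. By Theorem 13, it suffices to show that $\sup_\pi\psi_\pi=\Theta(1/L)$.

*Converse.* Use $M=2^{j-1}$ in the $j$-th term of Theorem 4(b). Since $K<2^{q+2}$, we have $\Lambda(K,2^{j-1})\le q-j+3+L$. Therefore
$$36\ge\psi_\pi\sum_{j=1}^q\frac1{q-j+3+L}\ge\psi_\pi\ln\frac{q+3+L}{3+L}.$$
The last logarithm is asymptotic to $L$ as $K\to\infty$.

*Achievability.* Let $k_0=\lceil\log_2\log_2K\rceil$, so that $k_0+1\le CL$. For $0\le k\le k_0$, put $M_k=\lceil K2^{-2^k}\rceil$, and note that $M_{k_0}=1$. By (8), $\Pi(M_k)$ has length at most $D_k=C(2^k+L)$. Run each $\Pi(M_k)$ with all its durations multiplied by
$$\varphi_0=\frac1{D_0},\qquad\varphi_k=\frac1{(k_0+1)D_k}\quad(k\ge1).$$
Then query each of the $k_0+1$ outputs for duration $5/(k_0+1)$, and recommend the one with the largest answer. The total length is at most $7$.

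Let $\mu\in\mathcal S_M$, and let $k$ be the least index with $M_k\le M$. If $k=0$, then $\varphi_k\ge c/L$. If $k\ge1$, then $M<K2^{-2^{k-1}}$. This gives $2^k<2\log_2(K/M)$ and $N>K/2$, so $D_k\le C\Lambda(K,M)$. In both cases, $\varphi_k\ge c/(L\Lambda(K,M))$.

Multiplying durations by $\varphi_k$ multiplies energy by $\varphi_k$. So run $k$ outputs an optimal arm if $\mathcal E\le\varphi_k/H(\mu)$. The final comparison then selects an optimal arm if $\mathcal E\le\Delta^2/(k_0+1)$. Both conditions hold when $\mathcal E\le c/(L\Lambda(K,M)H(\mu))$, and Lemma 6 gives $\psi_\pi\ge c/L$. ∎

## VIII. Conclusion

Ties among the optimal arms leave the fixed-confidence characteristic time unchanged, but under a fixed budget they reduce the effective number of arms from $K$ to $K/M+\ln\ln(K-M)/(\ln2-1/2)$. The second term is the cost of locating the unknown gap, and the same integral gives its constant in the lower and upper bounds. For instance-dependent guarantees, knowing $M$ is worth a factor of order $\ln\ln K$ in the worst case.

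These results take $T\to\infty$ first and assume a family with bounded variance. Sharp constants in Theorems 13 and 14, and the behaviour for budgets too small for (6) to be informative, are not settled here.

## Appendix A: Proof of Lemma 1

(a) If $X\sim P_x$ has natural parameter $\theta$, then
$$\ln\mathbb Ee^{s(X-x)}=A(\theta+s)-A(\theta)-s\dot A(\theta)\le\sigma^2s^2/2 .$$
So $Z=\sqrt n(Y-x)/\sigma$ satisfies $\mathbb Ee^{sZ}\le e^{s^2/2}$ for all $s$. With $G$ an independent standard normal variable,
$$\mathbb Ee^{\xi Z^2/2}=\mathbb Ee^{\sqrt\xi GZ}\le\mathbb Ee^{\xi G^2/2}=(1-\xi)^{-1/2}.$$

(b) Let $V(z)$ be the variance of $P_z$. It is continuous with supremum $\sigma^2$, and $d(x,y)=\int_x^y(z-x)V(z)^{-1}\,dz$. Choose $x_k$ and $\eta_k$ so that $[x_k-k\eta_k,x_k+k\eta_k]\subset\mathcal I$ and $V\ge(1-1/k)\sigma^2$ on this interval. The integral formula gives the claim. ∎

## Appendix B: Proof of Lemma 2

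By adding pulls that are ignored, we may assume that $\pi$ makes exactly $T$ pulls. Let $T_a$ be the number of pulls of arm $a$. Take $x_k,\eta_k$ from Lemma 1(b), with $k$ so large that each $F_a=x_k+\eta_kf_a$ takes values in a compact subset of $\mathcal I$. Let $\mathbb Q_T$ be the law of the run when the $s$-th pull of arm $a$ is drawn independently from $P_{F_a(s/T)}$.

The pair $((T_a/T)_a,\hat a_T)$ lies in the compact space $\Sigma_K\times[K]$. Its laws under $\mathbb Q_T$ therefore converge weakly along a subsequence of budgets. Let $(w^k,i^k)$ be a point in the support of the limit. By the portmanteau theorem, for each $\zeta>0$ the event
$$B_T=\Big\{\max_a|T_a/T-w_a^k|<\zeta,\ \hat a_T=i^k\Big\}$$
satisfies $\liminf\mathbb Q_T(B_T)>0$ along this subsequence.

Let $\mu\in\mathcal I^K$ be any instance in which $i^k$ is suboptimal, and put
$$Z_T=\ln\frac{d\mathbb Q_T}{d\mathbb P_\mu},\qquad I_k(\mu)=\sum_a\int_0^{w_a^k}d(F_a(u),\mu_a)\,du .$$
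Under $\mathbb Q_T$, the difference $Z_T-\sum_a\sum_{s\le T_a}d(F_a(s/T),\mu_a)$ is a sum of $T$ martingale differences with uniformly bounded variances. It is therefore $o(T)$ in probability. On $B_T$, for large $T$, the double sum is at most $T(I_k(\mu)+C'\zeta)$, where $C'$ does not depend on $\zeta$ or $T$. Hence the event
$$B_T'=B_T\cap\{Z_T\le T(I_k(\mu)+(C'+1)\zeta)\}$$
also satisfies $\liminf\mathbb Q_T(B_T')>0$ along the subsequence. Changing measure,
$$\mathbb P_\mu(\hat a_T=i^k)\ge\mathbb Q_T(B_T')\,e^{-T(I_k(\mu)+(C'+1)\zeta)}.$$
Letting $T\to\infty$ along the subsequence and then $\zeta\to0$ gives $\Gamma_\pi(\mu)\le I_k(\mu)$.

Finally, pass to a subsequence of $k$ along which $i^k=i$ is constant and $w^k\to w$. Neither $i$ nor $w$ depends on $M$ or $\lambda$. Given $\lambda$ as in the statement, define $\mu^k_a=x_k+\eta_k\lambda_a$. For large $k$, this instance belongs to $\mathcal S_M$ and has $i$ as a suboptimal arm. It satisfies $\Delta(\mu^k)=\eta_k\Delta(\lambda)$ and $H(\mu^k)=H(\lambda)/\eta_k^2$. By Lemma 1(b), $2\sigma^2I_k(\mu^k)/\eta_k^2\to J(\lambda)$. Both inequalities follow. ∎
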